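# Stable Exact Editing for Two-Choice Load Balancing under Reinsertions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-choice load balancing, each key is hashed to two of $n$ bins and must be stored in one of them. When keys are deleted and later reinserted, their hashes are no longer independent of the current loads. Bansal and Kuszmaul proved that every strategy that ignores key identities then has overload $m^{\Omega(1)}$, already for $n=4$, where $m$ bounds the number of keys present. This result has been read as strong evidence that small overload requires moving keys. We show that it does not. Our strategy, SEAL, never moves a stored key. At any fixed time in an oblivious request sequence of any length, its maximum load is $m/n+O(\log^{13}(mn/\delta))$ with probability at least $1-\delta$. To our knowledge, all earlier overload bounds without key movement were at least of order $\sqrt{m/n}$. The construction parallels an idea from federated model editing: additive statistics of a stable random subsample can be edited while the sampling law is preserved exactly, so errors do not build up. The strategy is information-theoretic, and we make no claim about its running time.

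## I. Introduction

Suppose that $m$ keys arrive and each goes to the lighter of two random bins. With high probability, the maximum load exceeds $m/n$ by only $\log_2\log n+O(1)$ [1], [2]. This excess is called the *overload*. With one choice and large $m$, it is of order $\sqrt{(m/n)\log n}$.

Deletions make the problem harder. The greedy rule can then be as bad as one choice, although a modified rule has overload $O(\log m)$ if every insertion draws new random bins [3]. In a hash table, however, a returning key brings back the same two bins, and those bins have already influenced the placement of other keys.

For this *reinsertion model*, Bansal and Kuszmaul [3] proved a polynomial lower bound against *ID-oblivious* strategies, which see the bins of an arriving key but not its name. Their proof leaves general strategies open. Bender, Kuszmaul, Shi and Silver [4] regard it as strong evidence that every algorithm with low overload must move keys. We study the remaining question:

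> *Can a two-choice strategy keep the overload polylogarithmic under deletions and reinsertions without ever moving a stored key?*

The answer is yes. We take the goal of exactness from the federated editing scheme of Tao et al. [5]. It keeps additive statistics of a random subsample, in which each client appears with small probability. Its edits restore the sampling law exactly, so repeated edits cause no drift. Drift is also the obstacle here, because an adversary can accumulate the small biases of recurring keys. We call the resulting strategy SEAL (Stable Editing for ALlocation). Our contributions are as follows.

1. We design an editor, SEAL-E, that divides one fixed sampling law among the stored keys and a small buffer. Every edit preserves the total law exactly, and the part held by a key samples each other key with small probability (Theorem 1).
2. We deduce that vectors attached to a changing set of keys can be cancelled online by much smaller corrections. The bounds depend on neither the number of edits nor the size of the universe (Theorem 2).
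3. We design a placement rule, SEAL-P, that realizes these corrections with two choices. Its overload is $O(\log^{13}(mn/\delta))$ for all $m$ and $n$ (Theorem 3). Hence the polynomial lower bound of [3] does not extend to general strategies.

## II. Related Work

**Allocation with fresh choices.** The insertion-only problem was resolved in [1], [2]. Random deletions are studied in [1], [6]. ModulatedGreedy [3] handles oblivious deletions through a coupling with a game that conserves a population of stones. Our conserved measure plays a similar role. All these analyses use new random bins at every insertion.

**Allocation with reinsertions.** The greedy rule has overload $O(\log\log n+m/n)$ in this model [7], [8]. A three-choice scheme achieves $O(\sqrt{(m/n)\log(m/n)}+\log\log n)$ [9]. Constant overload is possible if keys may move [10], with $O(\log\log(m/n))$ expected moves per request [4].

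**Stability and exact editing.** Ullah et al. [11] connected total variation stability with exact unlearning. Tao et al. [5] combine it with subsampling, additive statistics and paired replacement. Pairing deletions with later insertions also appears in sample maintenance [12]. We use two familiar entropy arguments as well: mild conditioning leaves most coordinates of a product law almost unchanged [13], and it shifts sub-Gaussian statistics only slightly [14].

**Summary.** Earlier bounds below $\sqrt{m/n}$ require fresh choices or key movement. Ours requires neither.

## III. Preliminaries

### A. System Model

There are $n\ge2$ bins and a finite universe $\mathcal U$ of keys. Let $\mathcal P$ be the set of $N=n(n-1)$ ordered pairs of distinct bins. The hashes $h(x)$, $x\in\mathcal U$, are independent and uniform in $\mathcal P$.

An adversary fixes a sequence of insertions and deletions in advance, with at most $m$ keys present at any time. A key may be inserted any number of times. The strategy knows $m$, $n$ and a failure probability $\delta\in(0,1/2]$. When $x$ arrives, the strategy sees $x$ and $h(x)$ and selects one of the two bins, where $x$ stays until it is deleted. It may use private randomness and remember the past.

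Throughout, $C$ denotes an absolute constant whose value may change.

### B. Slots and Paired Edits

We keep $m$ bookkeeping slots, initially blank. A deleted key leaves its bin but remains in its slot as a *ghost*. Let $x_t$ be the key of the $t$-th insertion. It takes the slot of its own ghost if there is one, and otherwise the first slot that is blank or holds a ghost. We call this replacement *edit $t$*.

Let $A_t\subseteq\{1,\dots,t\}$ index the insertions that occupy slots after edit $t$. This set depends only on the requests, $|A_t|\le m$, and the keys $x_s$, $s\in A_t$, are distinct. Let $\beta_s$ be the bin selected at insertion $s$. Until the next insertion, bin $i$ has load at most
$$
\frac mn+\sum_{s\in A_t}\Big(\mathbb 1\{\beta_s=i\}-\frac1n\Big).\tag{1}
$$

### C. Exact Editing and Stability

Fix a separable real Hilbert space $H$ and a sampling rate $q\in(0,1/32]$. A *sample* has one coordinate $\omega_x=(B_x,g_x)$ for each key. Under the sampling law $\gamma=\bigotimes_x\gamma_x$, all the following are independent:

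- $B_x\sim\operatorname{Bernoulli}(q)$ indicates that $x$ is in the subsample.
- $g_x$ is a family of independent standard normal variables indexed by an orthonormal basis of $H$. It defines jointly Gaussian variables $g_x(\theta)$, $\theta\in H$, with covariance $\langle\theta,\theta'\rangle$.

For a measure $\nu$ with bounded density relative to $\gamma$, write $|\nu|$ for its mass. Its *statistic* $\Phi(\nu)\in H^{\mathcal U}$ is defined by
$$
\langle\Phi_x(\nu),\theta\rangle=\sqrt{2\pi}\int B_x\,g_x(\theta)\,d\nu .
$$
The statistic is additive in $\nu$, and $\Phi(\gamma)=0$. For $u\in H^{\mathcal U}$, let
$$
\|u\|_*=\max\Big\{q^{-1/2}\Big(\sum_x\|u_x\|^2\Big)^{1/2},\ q^{-1}\max_x\|u_x\|\Big\}.
$$
We write $z^{[x]}$ for the element of $H^{\mathcal U}$ that equals $z$ at $x$ and zero elsewhere.

**Definition 1 (Exact editing).** An editor whose state is a finite list of nonnegative measures is *exact with mass $M$* if these measures sum to $M\gamma$ after every edit.

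**Definition 2 (Stability).** Let $\rho=16q$. A nonnegative measure $\nu$ is *stable at $y$* if $\nu(B_y=1)\le\rho|\nu|$. It is *stable* if this holds at every key. An *$x$-piece* is a probability measure that is stable at every $y\ne x$.

If a probability measure is stable at $y$, then deleting $y$ from the subsample changes its law by at most $\rho$ in total variation.

## IV. Our Method

### A. The Stable Editor: SEAL-E

At edit $t$, the editor receives $z_t\in H$ with $\|z_t\|\le1$. It returns a small correction $u_t\in H^{\mathcal U}$, chosen so that
$$
S_t=\sum_{s\in A_t}\big(z_s^{[x_s]}+u_s\big)
$$
stays small. To do this, it gives the edited slot an $x_t$-piece whose statistic at $x_t$ approximates $z_t$. Stability will bound the statistic at the other keys, and exactness will bound the sum over slots.

Set
$$
L=C_0\ln\frac mq,\quad \varepsilon=\frac1{500\sqrt L},\quad r=\Big\lceil\frac{3L}{\varepsilon^2q}\Big\rceil,\quad R=20(r+2),\quad M=m+4R .
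$$
Then $R=O(L^2/q)$. We take the absolute constant $C_0$ large enough that $M\le e^L$ and $e^{-L}\le\varepsilon q$.

**Exposed keys.** Fix an order on $\mathcal U$. For a probability measure $\nu\le M\gamma$, let $Y=\{y:\nu(B_y=1)>4q\}$ and $\mathcal B=\sigma(B_y:y\in Y)$. For $x\notin Y$, let $\mathcal B_x^-$ be generated by $\mathcal B$ and the bits $B_y$ with $y<x$. Define $\mathcal B_x^+$ likewise with $y>x$. Put
$$
\kappa_x^\pm=\mathbb E_\nu\operatorname{KL}\big(\nu(\omega_x\in\cdot\mid\mathcal B_x^\pm)\,\big\|\,\gamma_x\big).
$$
The *exposed* keys are
$$
X(\nu)=Y\cup\{x\notin Y:\max(\kappa_x^-,\kappa_x^+)>\varepsilon^2q\}.
$$

**Extracting pieces.** Let $Z\subseteq\mathcal U\setminus X(\nu)$ have at most $r+2$ keys, and let $\mathcal E=\{\sum_{y\in Z}B_y\le2q(r+2)+2L\}$. For $x\in Z$, put $\psi_x=B_x/q$ and $c_x^\pm=\mathbb E_\nu[\psi_x\mid\mathcal B_x^\pm]$. Define
$$
V_x=\frac{\psi_x\mathbb 1_{\mathcal E}}{\max\{1,c_x^-,c_x^+\}},\qquad
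\nu^x=\big(V_x+1-\mathbb E_\nu[V_x\mid\mathcal B]\big)\,\nu .\tag{2}
$$
This approximately conditions $\nu$ on $B_x=1$, while preserving the law of the bits in $Y$. For $\|z\|\le1$, let $\sigma_z=\operatorname{sign}g_x(z)$, with $\sigma_0=0$, and define
$$
\nu^{x,z}=\Big(1+\frac{\|z\|}2\big(\sigma_z-\mathbb E_{\nu^x}[\sigma_z\mid\mathcal B]\big)\Big)\nu^x .\tag{3}
$$
Note that $\nu^{x,z}+\nu^{x,-z}=2\nu^x$.

**State.** Each slot holds a probability measure. The remaining mass forms the *buffer*, which consists of a *pool* $R\nu$ with $|\nu|=1$, a *stock*, and one *account* for each key in $X(\nu)$. Initially each slot holds $\gamma$, the pool is $R\gamma$, the stock is $3R\gamma$, and there are no accounts.

An exposed key cannot be served from the pool. We therefore open its account just before it becomes exposed, and reuse that account for as long as it stays exposed.

> **Algorithm 1: One edit of the state**
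>
> 1. Let $\nu'$ be the stock normalized to mass one. Let $Z$ consist of $X(\nu')$, $x_t$ and the key leaving the slot (if any), with the keys of $X(\nu)$ removed.
> 2. For each $x\in Z$, move $2\nu^x$ from the pool to a new account for $x$.
> 3. Move the measure in the edited slot to the account of the departing key. If the slot was blank, move it to the stock.
> 4. Move the piece (3) for $(x_t,z_t)$ from the account of $x_t$ to the slot. Form it using the $\nu$ and $Z$ with which that account was opened.
> 5. Take $R\nu'$ from the stock as the new pool. Pour the rest of the old pool, and all accounts of keys outside $X(\nu')$, into the stock.

One copy of Algorithm 1 will match $z_t$ to within $1/2$. SEAL-E reduces this error by running $J=\lceil\log_2(1/q)\rceil$ copies. Copy $j$ receives $z_t^j$ and places a piece $\nu_t^j$ in the slot. The inputs and the final output are
$$
z_t^0=z_t,\qquad z_t^{j+1}=2\big(z_t^j-\Phi_{x_t}(\nu_t^j)\big),\qquad
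u_t=\sum_{j=0}^{J-1}2^{-j}\Phi(\nu_t^j)-z_t^{[x_t]} .\tag{4}
$$

### B. The Placement Rule: SEAL-P

For $p=(a,b)\in\mathcal P$, let $\boldsymbol d_p=\boldsymbol e_a-\boldsymbol e_b\in\mathbb R^n$ and $\boldsymbol Q_p=\frac{n-1}2\boldsymbol d_p\boldsymbol d_p^\top$. The average of $\boldsymbol Q_p$ over $p$ is the projection $\boldsymbol\Pi$ onto vectors with coordinate sum zero.

By biasing its choice, a key with hash $p$ can contribute $\boldsymbol Q_p\boldsymbol v$ in expectation, for small $\boldsymbol v$ with sum zero. This equals $\boldsymbol v$ only on average over $p$, so applying a correction creates new, smaller noise. We cancel that noise in a further round, and repeat. Each round uses a different random class of keys, whose hashes are independent of the earlier rounds.

For a sufficiently large absolute constant $C_1$, set
$$
K=\lceil C_1\ln(mn/\delta)\rceil,\qquad \alpha=\frac1{4K^3},\qquad\tau=K^{-6},\qquad q=\frac{\tau^2}n .
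$$
Then $L=O(K)$.

**Classes and tables.** Give each key a private uniform class $\chi(x)\in\mathbb Z_K$. Put $h^{\chi(x)}(x)=h(x)$, and draw independent uniform pairs $h^c(x)$ for $c\ne\chi(x)$. Then $\chi$ and the $K$ *tables* $h^c$ are mutually independent and uniform.

**Formal expressions.** Let $H=L^2(\mathbb Z_K^{\mathcal U};\ell^2)$ under the uniform law, and let $\iota_0,\iota_1,\dots$ be the standard basis of $\ell^2$. An element is $f=\sum_sf_s\iota_s$, where each $f_s$ is a function of a class assignment. It has *degree at most $k$* if every $f_s$ is a sum of functions that each depend on the classes of at most $k$ keys. When the sum is finite, its *value* is
$$
\widehat f=\sum_sf_s(\chi)\,\zeta_s .
$$
Here $\zeta_0=1$, and $\zeta_s$ is the rounding error of insertion $s$, defined in Algorithm 2.

Let $I_{x,c}$ be the function indicating that $x$ has class $c$. Let $E_t$ be the orthogonal projection of $H$ that averages over the class of $x_t$ and deletes the coefficient of $\iota_t$. All these operations act coordinatewise on $H^n$.

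**Rounds.** For each $c\in\mathbb Z_K$ we run rounds $k=1,\dots,K$. Round $(c,k)$ uses the class $c_k=c+k-1$ and produces a correction $\boldsymbol w_t^{c,k}\in H^n$. For $k=1$ and $p=(a,b)$, put
$$
\boldsymbol F_t(p)=I_{x_t,c}\Big(\frac{\boldsymbol e_a+\boldsymbol e_b}2\,\iota_0+\boldsymbol d_p\,\iota_t\Big),\qquad\boldsymbol D_t=0 .
$$
For $k\ge2$, put
$$
\boldsymbol y_t=K\,I_{x_t,c_k}\,E_t\boldsymbol w_t^{c,k-1},\qquad\boldsymbol F_t(p)=\boldsymbol Q_p\boldsymbol y_t,\qquad\boldsymbol D_t=\boldsymbol y_t-\boldsymbol w_t^{c,k-1}.
$$
The noise that the round must cancel is
$$
\boldsymbol f_t^{c,k}=\boldsymbol F_t\big(h^{c_k}(x_t)\big)-\frac1N\sum_p\boldsymbol F_t(p)+\boldsymbol D_t .\tag{5}
$$

Running SEAL-E *at scale $\lambda$* means dividing its inputs by $\lambda$ and multiplying its outputs by $\lambda$. Let $\lambda_k=\sqrt K\alpha^{k-1}$. The round has the following editors.

- For each bin $i$ and pair $p\ni i$, one editor at scale $\lambda_k$ receives $\boldsymbol F_t(p)_i$ and returns $u_t^{i,p}$.
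- For each bin $i$, one editor at scale $2\lambda_k/n$ receives $(\boldsymbol D_t)_i$ and returns $u_t^i$.

For any collection $\mathbf u=(u^{i,p},u^i)$ of elements of $H^{\mathcal U}$, define $\boldsymbol\Lambda(\mathbf u)\in H^n$ by
$$
\boldsymbol\Lambda(\mathbf u)_i=\sum_x\sum_{p\ni i}\Big(\mathbb 1\{h^{c_k}(x)=p\}-\frac1N\Big)u^{i,p}_x+\sum_xu^i_x .\tag{6}
$$
Let $\mathbf u_t$ collect the outputs at edit $t$. We set $\boldsymbol w_t^{c,k}=\boldsymbol\Pi\boldsymbol\Lambda(\mathbf u_t)$ if every coordinate of this vector has norm at most $\alpha^k/n$. Otherwise we *truncate* it to zero.

> **Algorithm 2: SEAL-P, on inserting $x_t$ with $h(x_t)=(a,b)$**
>
> 1. Select the slot as in Section III-B, and compute $\boldsymbol w_t^{c,k}$ for all $c$ and $k$.
> 2. Let $\boldsymbol v_t\in\mathbb R^n$ be the value of $K\sum E_t\boldsymbol w_t^{c,k-1}$, summed over all $(c,k)$ with $k\ge2$ and $c_k=\chi(x_t)$.
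> 3. Let $P_t=\frac12+\frac{n-1}2(v_{t,a}-v_{t,b})$, clipped to $[0,1]$.
> 4. With a fresh coin, select $\beta_t=a$ with probability $P_t$, and $\beta_t=b$ otherwise. Record $\zeta_t=\mathbb 1\{\beta_t=a\}-P_t$.

## V. Theoretical Results

The lemmas in this section are proved in the Appendix.

### A. Stability and Exactness of SEAL-E

We first show that few keys are exposed, and that the others can be served from the pool.

**Lemma 1.** If $\nu\le M\gamma$ is a probability measure, then $|X(\nu)|\le r$.

**Lemma 2.** Let $\nu\le M\gamma$ be a stable probability measure, and let $Z\subseteq\mathcal U\setminus X(\nu)$ with $|Z|\le r+2$. Then:

1. $R\nu-2\sum_{x\in Z}\nu^x$ is nonnegative and stable.
2. For $x\in Z$ and $\|z\|\le1$, the measure $\nu^{x,z}$ is an $x$-piece.
3. If also $\nu^{x,z}\le M\gamma$, then $\|\Phi_x(\nu^{x,z})-z\|\le1/2$.

**Theorem 1 (Exactness and stability).** Algorithm 1 is well defined and exact with mass $M$. After every edit, the pool and the stock are stable, and a slot with key $x$ holds an $x$-piece. The account of $x$, if open, is a sum of at most three $x$-pieces.

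*Proof.* We use induction on the edits. Each step only transfers measure, so the total remains $M\gamma$. We must check nonnegativity and stability.

By Lemma 1, the stock has mass at least $3R-3r\ge2R$ before the edit. Thus $\nu'$ is stable and $\nu'\le M\gamma$. Lemma 1 gives $|Z|\le r+2$, so Lemma 2 permits step 2. Afterwards the departing key, the arriving key and all keys in $X(\nu')$ have accounts.

Consider an account for $x$, opened with a measure $2\nu^x$. At most one slot holds $x$ at a time. Hence the account receives at most one piece that it did not issue, namely the piece that $x$ held when the account was opened. At most one issued piece is outstanding, and it is returned before the next is issued. Step 4 therefore withdraws $\nu^{x,z}$ from a complete $2\nu^x$ and leaves $\nu^{x,-z}$. This proves that the step is feasible and that the account is a sum of at most three $x$-pieces.

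The new pool $R\nu'$ is stable. The new stock consists of $R'\nu'$ with $R'\ge R$, the rest of the old pool, possibly one copy of $\gamma$, and the closed accounts. Each summand is stable at a given key $y$, except possibly the account of $y$ itself. If that account is closed, then $y\notin X(\nu')$. Together with $R'\nu'$, it then gives $\{B_y=1\}$ mass at most $4qR'+3\le\rho R'$. So the new stock is stable. ∎

### B. Error Bounds for SEAL-E

Stability limits the size of a statistic.

**Lemma 3.** Let $\nu\le M\gamma$ be a probability measure, and let $T\subseteq\mathcal U$ satisfy $\nu(B_y=1)\le2\rho$ for all $y\in T$. Then the restriction of $\Phi(\nu)$ to $T$ has $\|\cdot\|_*$-norm at most $C\sqrt L$.

**Theorem 2 (Online cancellation).** For every input sequence and every $t$, SEAL-E satisfies
$$
\|u_t\|_*\le C\sqrt L,\qquad\|S_t\|_*\le CL^{5/2}/q .
$$
Moreover, $(u_t)_x\in\operatorname{span}\{z_s:s\le t,\ x_s=x\}$ for every key $x$.

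*Proof.* By exactness, every piece placed in a slot is at most $M\gamma$. Lemma 2 therefore gives $\|z_t^j\|\le1$ for all $j\le J$. At the key $x_t$, the sum in (4) telescopes to $(u_t)_{x_t}=-2^{-J}z_t^J$, which has norm at most $q$. At all other keys, Lemma 3 applies to each $\nu_t^j$. This proves the first bound.

Let $\mu^j$ be the total measure in the buffer of copy $j$. Blank slots hold $\gamma$, and $\Phi(\gamma)=0$. Exactness thus gives
$$
S_t=-\sum_{j<J}2^{-j}\Phi(\mu^j).
$$
By Theorem 1, $|\mu^j|=4R$ and $\mu^j(B_y=1)\le4R\rho+3\le8R\rho$ for all $y$. Applying Lemma 3 to $\mu^j/(4R)$ gives $\|S_t\|_*\le CR\sqrt L$, which is the second bound.

For the last claim, consider copy $0$. We show by induction that all its densities after edit $t$ are measurable with respect to
$$
\mathcal G_t=\sigma\big(B_{x_s},\,g_{x_s}(z_s):s\le t\big).
$$
Under $\nu$ and $\nu'$, the coordinate of a previously unseen key has its original law and is independent of all other coordinates. Such a key is not exposed, so $Z\subseteq\{x_1,\dots,x_t\}$. Its bit also has no effect on the conditional expectations in (2). Hence (2) and (3) preserve the measurability claim.

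Now let $\theta$ be orthogonal to all $z_s$ with $s\le t$ and $x_s=x$. Under $\gamma$, the variable $g_x(\theta)$ is independent of $(\mathcal G_t,B_x)$. Thus $\langle\Phi_x(\nu_t^0),\theta\rangle=0$, and $\Phi_x(\nu_t^0)$ lies in the stated span. By (4), so do the inputs of the next copy, and the argument repeats. ∎

### C. Load Guarantee of SEAL

We first check that SEAL-P is well defined. Truncation ensures $\|(\boldsymbol w_t^{c,k-1})_i\|\le\alpha^{k-1}/n$. Since $E_t\boldsymbol w_t^{c,k-1}$ does not depend on the class of $x_t$, we get $\|(\boldsymbol y_t)_i\|\le\lambda_k/n$. Hence $\|\boldsymbol F_t(p)_i\|\le\lambda_k$ and $\|(\boldsymbol D_t)_i\|\le2\lambda_k/n$. These bounds also hold for $k=1$, so every editor receives valid inputs.

By the span property in Theorem 2 and induction on $k$, both $\boldsymbol f_t^{c,k}$ and $\boldsymbol w_t^{c,k}$ have degree at most $k$ and involve only $\iota_0,\dots,\iota_t$. As elements of $H^n$, they are determined by the requests so far and the tables $h^{c_1},\dots,h^{c_k}$ on keys already seen. Since $E_t$ deletes $\iota_t$, the vector $\boldsymbol v_t$ is known before the $t$-th coin is tossed.

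The next lemma bounds the residual of one round. The one after it converts norms into bounds on values.

**Lemma 4.** Fix $t,c,k$. With probability at least $1-2n(m+1)e^{-K}$, every coordinate of $\sum_{s\in A_t}(\boldsymbol f_s^{c,k}+\boldsymbol w_s^{c,k})$ has norm at most $CK^{10}\alpha^{k-1}$.

**Lemma 5.** Let $f\in H$ be determined by the tables, have degree at most $k$, and involve finitely many $\iota_s$. Then $|\widehat f|\le K^{k+1}\|f\|$ with probability at least $1-3\cdot2^{-K}$.

**Theorem 3 (Overload under reinsertions).** For every oblivious request sequence and every fixed time, the maximum load of SEAL is at most
$$
\frac mn+C\ln^{13}\frac{mn}\delta
$$
with probability at least $1-\delta$.

*Proof.* Let $t$ be the latest insertion. Apply Lemma 4 to all $K^2$ rounds. Apply Lemma 5 to every coordinate of the following vectors:

- the sums in Lemma 4;
- $E_s\boldsymbol w_s^{c,k}$, for $s\in A_t$ and all $c,k$;
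- $\sum_{s\in A_t}\boldsymbol w_s^{c,K}$, for all $c$.

The total failure probability is $O(K^2mn2^{-K})$, which is at most $\delta$ for large $C_1$. Assume that none of these events fails.

For $s\in A_t$ and every bin $i$,
$$
|v_{s,i}|\le K\sum_{k=1}^{K-1}\frac{K^{k+1}\alpha^k}n\le\frac{2K^3\alpha}n=\frac1{2n}.
$$
So $P_s$ was not clipped. Writing $p=(a,b)=h(x_s)$, we obtain
$$
\boldsymbol e_{\beta_s}-\frac{\boldsymbol1}n=\Big(\frac{\boldsymbol e_a+\boldsymbol e_b}2-\frac{\boldsymbol1}n+\zeta_s\boldsymbol d_p\Big)+\boldsymbol Q_p\boldsymbol v_s .
$$
The bracket equals $\sum_c\widehat{\boldsymbol f}_s^{\,c,1}$, since only $c=\chi(x_s)$ contributes.

For $k\ge2$, the vector $\boldsymbol y_s$ has coordinate sum zero, so (5) gives $\boldsymbol f_s^{c,k}+\boldsymbol w_s^{c,k-1}=\boldsymbol Q_{h^{c_k}(x_s)}\boldsymbol y_s$. The value of this vector vanishes unless $c_k=\chi(x_s)$, and in that case $h^{c_k}(x_s)=p$. These values therefore sum to $\boldsymbol Q_p\boldsymbol v_s$. Rearranging gives
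$$
\boldsymbol e_{\beta_s}-\frac{\boldsymbol1}n=\sum_c\Big[\sum_{k=1}^K\big(\widehat{\boldsymbol f}_s^{\,c,k}+\widehat{\boldsymbol w}_s^{\,c,k}\big)-\widehat{\boldsymbol w}_s^{\,c,K}\Big].
$$
Sum over $s\in A_t$. Every coordinate of the result is at most
$$
K\sum_{k=1}^KK^{k+1}\cdot CK^{10}\alpha^{k-1}+K\cdot K^{K+1}\frac{m\alpha^K}n=O(K^{13}),
$$
because $K\alpha=1/(4K^2)$ and $m\le2^K$. The theorem follows from (1). ∎

A union bound over time gives a statement in the setting of [3].

**Corollary 1.** Let $m\ge n$. Throughout any sequence of $\operatorname{poly}(m)$ requests, SEAL with a suitable $\delta=1/\operatorname{poly}(m)$ has overload $O(\log^{13}m)$ with high probability in $m$.

On four bins, every strategy can be forced to overload $\Omega(\log m)$ during such a sequence [3, Proposition 6 and its proof]. The optimal overload on four bins is thus $(\log m)^{\Theta(1)}$ for general strategies, whereas it is $m^{\Omega(1)}$ for ID-oblivious ones.

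## VI. Conclusions

Two choices suffice for polylogarithmic overload under deletions and reinsertions, with no key movement. The polynomial barrier of [3] comes from ignoring key identities. Our strategy uses those identities to edit an exact, stable decomposition of one sampling law, which keeps recurring keys from accumulating bias.

We have not optimized the exponent 13. The editor manipulates measures with unrestricted time and memory, and an efficient implementation remains open.

## Appendix: Proofs of Auxiliary Lemmas

We use one Gaussian estimate twice. Let $G$ be standard normal under a probability measure $\gamma'$, and let $0\le\mu\le e^L\gamma'$. Splitting the integral at $|G|=2\sqrt L$ gives
$$
\int|G|\,d\mu\le2\sqrt L\,|\mu|+e^{-L}.\tag{7}
$$

**Proof of Lemma 1.** We have $\operatorname{KL}(\nu\|\gamma)\le\ln M\le L$. Each bit in $Y$ has divergence at least $4q\ln4-3q\ge q$ from its law under $\gamma$. Divergence from a product law is superadditive, so $|Y|\le L/q$.

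Apply the chain rule, revealing the coordinates in $Y$ first and the others in increasing order. By convexity of divergence, conditioning only on the bits of the earlier coordinates does not increase any term. Thus $\sum_{x\notin Y}\kappa_x^-\le L$. The decreasing order gives the same bound for $\kappa_x^+$. Hence $|X(\nu)|\le L/q+2L/(\varepsilon^2q)\le r$. ∎

**Proof of Lemma 2.** By (2), $\mathbb E_\nu[V_x\mid\mathcal B_x^\pm]\le1$, and hence $\mathbb E_\nu[V_x\mid\mathcal B]\le1$. So $\nu^x$ is a probability measure that agrees with $\nu$ on $\mathcal B$, and $\nu^x\le(V_x+1)\nu$. Every bit $B_y$ with $y\ne x$ is measurable with respect to $\mathcal B_x^-$ or $\mathcal B_x^+$. Therefore
$$
\nu^x(B_y=1)\le2\nu(B_y=1)\qquad(y\ne x).\tag{8}
$$

*Part 1.* The definition of $\mathcal E$ and the bound $L/q\le r$ give
$$
2\sum_{x\in Z}(V_x+1)\le6(r+2)+4L/q\le R/2 .
$$
The remainder thus lies between $R\nu/2$ and $R\nu$. It is proportional to $\nu$ on $\mathcal B$, so it is stable at each $y\in Y$. For $y\notin Y$, it gives $\{B_y=1\}$ mass at most $4qR\le\rho R/2$, so it is stable there too.

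*Part 2.* The factor in (3) lies in $[0,2]$ and has conditional mean one given $\mathcal B$. Hence $\nu^{x,z}$ is a probability measure that agrees with $\nu$ on $\mathcal B$, and it is stable at each $y\in Y$. For $y\notin Y\cup\{x\}$, (8) gives $\nu^{x,z}(B_y=1)\le4\cdot4q=\rho$.

*Part 3.* Suppose that a law $\mu$ of $\omega_x$ has $\operatorname{KL}(\mu\|\gamma_x)=\kappa$. Then $\int(\sqrt{d\mu}-\sqrt{d\gamma_x})^2\le\kappa$. For nonnegative numbers, $|s-t|\le(\sqrt s-\sqrt t)^2+2|\sqrt s-\sqrt t|\sqrt t$. Cauchy–Schwarz therefore gives
$$
\int_{\{B_x=1\}}|d\mu-d\gamma_x|\le\kappa+2\sqrt{\kappa q}.
$$
Let $\mathcal A$ be any of $\mathcal B_x^-$, $\mathcal B_x^+$ and $\mathcal B$. Since $x$ is not exposed, the conditional law $\mu_{\mathcal A}$ of $\omega_x$ has expected divergence at most $\varepsilon^2q$. For $\mathcal B$ this uses convexity. By Jensen's inequality,
$$
\mathbb E_\nu\int\psi_x\,|d\mu_{\mathcal A}-d\gamma_x|\le3\varepsilon .\tag{9}
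$$
In particular, $\mathbb E_\nu|c_x^\pm-1|\le3\varepsilon$ and $\mathbb E_\nu\psi_x\ge1-3\varepsilon$.

Next, $\mathbb E_\gamma\exp(\sum_{y\in Z}B_y)\le e^{2q(r+2)}$. Thus $\gamma(\mathcal E^c)\le e^{-2L}$ and $\nu(\mathcal E^c)\le e^{-L}\le\varepsilon q$. Since $V_x\le\psi_x$, we obtain
$$
\mathbb E_\nu|\psi_x-V_x|\le\frac{\nu(\mathcal E^c)}q+\sum_\pm\mathbb E_\nu\max\{c_x^\pm-1,0\}\le7\varepsilon .
$$
It follows that $1-\mathbb E_\nu V_x\le10\varepsilon$, so $\nu^x$ is within $L^1$ distance $17\varepsilon$ of $\psi_x\nu$.

Apply (9) with $\mathcal A=\mathcal B$. The joint law of $(B_y)_{y\in Y}$ and $\omega_x$ under $\nu^x$ is then within $20\varepsilon$ of a product law whose second factor is $\psi_x\gamma_x$. Under that product, $\sigma_z$ has conditional mean zero. Hence
$$
\mathbb E_{\nu^x}\big|\mathbb E_{\nu^x}[\sigma_z\mid\mathcal B]\big|\le20\varepsilon .
$$
By (3), the $\omega_x$-marginal of $\nu^{x,z}$ is within $\frac32\cdot20\varepsilon+\frac12\cdot20\varepsilon=40\varepsilon$ of
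$$
\mu^*=\big(1+\|z\|\sigma_z/2\big)\psi_x\gamma_x .
$$
A direct Gaussian calculation gives $\sqrt{2\pi}\int B_xg_x(\theta)\,d\mu^*=\langle z,\theta\rangle$. Both marginals lie between $0$ and $e^L\gamma_x$, so their absolute difference does too. Applying (7) to this difference, for each unit vector $\theta$, yields
$$
\|\Phi_x(\nu^{x,z})-z\|\le\sqrt{2\pi}\big(80\varepsilon\sqrt L+e^{-L}\big)\le\frac12 .\qquad∎
$$

**Proof of Lemma 3.** Let $\sum_{y\in T}\|\theta_y\|^2=1$. Put $G=\sum_{y\in T}B_yg_y(\theta_y)$ and $W=\sum_{y\in T}B_y\|\theta_y\|^2$. Conditioning on the bits shows that $\mathbb E_\gamma e^{sG-s^2W/2}=1$ for $s>0$. Since $\nu\le e^L\gamma$, Jensen's inequality gives
$$
s\,\mathbb E_\nu G\le L+\frac{s^2}2\,\mathbb E_\nu W\le L+s^2\rho .
$$
Thus $\mathbb E_\nu G\le2\sqrt{\rho L}$, and $(\sum_{y\in T}\|\Phi_y(\nu)\|^2)^{1/2}\le C\sqrt{qL}$. For a single $y\in T$, applying (7) to the measure $B_y\nu$ gives $\|\Phi_y(\nu)\|\le Cq\sqrt L$. ∎

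**Proof of Lemma 4.** We use Bernstein's inequality in Hilbert space, a consequence of [15, Theorem 3.4]. If $\xi_x$ are independent and centered, $\|\xi_x\|\le b$, and $\sum_x\mathbb E\|\xi_x\|^2\le W$, then
$$
\Pr\Big[\Big\|\sum_x\xi_x\Big\|>2\sqrt{WK}+2bK\Big]\le2e^{-K}.
$$

Condition on $h^{c_1},\dots,h^{c_{k-1}}$. This fixes all inputs and outputs of the editors in round $(c,k)$, while $h^{c_k}$ remains uniform. Let $\mathbf u$ be a fixed collection such that, for some $U$,
$$
\|u^{i,p}\|_*\le\lambda_kU,\qquad\|u^i\|_*\le2\lambda_kU/n,\qquad u^i_x\in\operatorname{span}\{(\boldsymbol D_s)_i:x_s=x\}.
$$
We claim that for each $i$, with probability at least $1-2e^{-K}$,
$$
\|\boldsymbol\Lambda(\mathbf u)_i\|\le CK\tau\lambda_kU/n .\tag{10}
$$

In the first sum of (6), the terms for different keys are independent and centered, and each has norm at most $2q\lambda_kU$. There are $2(n-1)$ pairs containing $i$, so the total variance is at most
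$$
\frac1N\sum_{p\ni i}\sum_x\|u_x^{i,p}\|^2\le\frac2n\,q\,(\lambda_kU)^2 .
$$
Since $q=\tau^2/n$, Bernstein's inequality gives the bound (10) for this sum.

For the second sum, use the orthogonal decomposition of functions on a product space [16, Section 8.3]. It splits $H$ into components indexed by $(T,j)$, where $T$ is a set of keys and $j$ indexes $\iota_j$. Each $(\boldsymbol D_s)_i$ has degree at most $k$ and is annihilated by $E_s$. Its $(T,j)$ component therefore vanishes unless $|T|\le k$ and either $x_s\in T$ or $j=s$. Consequently, any one component is nonzero in $u_x^i$ for at most $k+1$ keys $x$. Cauchy–Schwarz gives
$$
\Big\|\sum_xu_x^i\Big\|\le\sqrt{K+1}\,\Big(\sum_x\|u_x^i\|^2\Big)^{1/2}\le2\sqrt{(K+1)q}\;\frac{\lambda_kU}n .
$$
This proves (10).

By Theorem 2, we may apply (10) to $\mathbf u_s$ for each $s\in A_t$, with $U=C\sqrt K$. The resulting bound is $CK^{-4}\alpha^{k-1}/n$, which is at most $\alpha^k/(2n)$ for large $C_1$. The projection $\boldsymbol\Pi$ at most doubles the largest coordinate norm. So, on these events, no $\boldsymbol w_s^{c,k}$ with $s\in A_t$ is truncated.

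Let $\mathbf S_t$ collect the scaled sums $S_t$ of the editors. Since $\boldsymbol F_s(p)_i=0$ for $i\notin p$, applying $\boldsymbol\Lambda$ to the inputs of edit $s$, placed at the key $x_s$, gives exactly $\boldsymbol f_s^{c,k}$. This vector has coordinate sum zero. By linearity,
$$
\sum_{s\in A_t}\big(\boldsymbol f_s^{c,k}+\boldsymbol w_s^{c,k}\big)=\boldsymbol\Pi\boldsymbol\Lambda(\mathbf S_t).
$$
Apply (10) to $\mathbf S_t$ with $U=CK^{5/2}/q$, again by Theorem 2. The bound is $CK^4\alpha^{k-1}/\tau=CK^{10}\alpha^{k-1}$. We have used (10) at most $n(m+1)$ times. ∎

**Proof of Lemma 5.** Condition on the tables, which fixes $f$ and leaves $\chi$ uniform. We use hypercontractivity [16, Theorem 10.21]: on a product space whose atoms in each coordinate have probability at least $\eta$, a real function $\phi$ of degree at most $k$ satisfies
$$
\|\phi\|_\ell\le\big(\sqrt{\ell-1}\,\eta^{1/\ell-1/2}\big)^k\|\phi\|_2\qquad(\ell>2).
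$$
With $\ell=K$ and $\eta=1/K$, this gives $\|f_s\|_K\le K^k\|f_s\|_2$.

Let $\Gamma=(\sum_sf_s(\chi)^2)^{1/2}$. The triangle inequality in $L^{K/2}$ gives $\|\Gamma\|_K\le K^k\|f\|$. By Markov's inequality, $\Gamma\le2K^k\|f\|$ except with probability $2^{-K}$.

Now condition on $\chi$ as well. The coefficients $f_s(\chi)$ are fixed, and $\zeta_1,\zeta_2,\dots$ are martingale differences bounded by one, whether or not clipping occurs. Azuma's inequality gives $|\widehat f|\le(1+\sqrt{2K})\,\Gamma$ except with probability $2e^{-K}$. Finally, $2(1+\sqrt{2K})\le K$ for large $C_1$. ∎
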